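# THE STAGEWISE VARIANCE-PENALIZED MARKOV DECISION PROCESS IN THE LONG RUN

Claude

*Autonomous unpublished manuscript*

We study a finite Markov decision process in which the mean reward of each stage is penalized by its variance, and the result is averaged over an infinite horizon. With no assumption on the chain structure, we prove that an optimal Markov policy exists, for this criterion and for every continuous function of the state-action distribution. For the variance penalty, one nonrandomized Markov policy is within a constant of optimal on all finite horizons.

For rational data, the optimal variance-penalized value can be approximated in polynomial space. Approximating it within $1/N$, where $N$ is the number of states, is PSPACE-hard even with rewards in $\{0,1\}$. Approximating it within a sufficiently small constant is PSPACE-hard under reductions that take time $n^{O(\log\log n)}$.

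*Key words.* Markov decision processes, stagewise variance, mean-field control, computational complexity.

## 1. Stagewise variance in the long run—Introduction

The rewards $R_t$ of a Markov decision process (MDP) can vary for two reasons. For any number $\Phi$,

$$\frac1T\sum_{t=1}^T E_\pi(R_t-\Phi)^2=\frac1T\sum_{t=1}^T V_\pi(R_t)+\frac1T\sum_{t=1}^T (E_\pi R_t-\Phi)^2,$$

where $V_\pi$ is the variance under the policy $\pi$. The last term measures fluctuation that is known in advance. The term before it, the *stagewise variance*, measures uncertainty.

Filar, Kallenberg and Lee [7] penalized the whole left side, with $\Phi$ the long-run mean, and reduced that problem to a quadratic program. They also defined the long-run stagewise variance, but set it aside because it ignores predictable fluctuation. For a decision maker who can plan around a known schedule, that is the desired behavior. They analyzed only the discounted version, using a Cartesian product of two independent MDPs, and they asked which variance criteria are both meaningful and tractable. Later work treats the other long-run variances (Brázdil et al. [3], Xia and Ma [15]) and the variance of the total reward (Mannor and Tsitsiklis [11]).

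Here we address existence and tractability for the stagewise criterion. It is a nonlinear function of the distribution at each stage, so it is not determined by the long-run state-action frequencies. In §2 we describe which *sequences* of distributions a policy can track. In §3 we deduce that an optimal policy exists for every continuous function of the distribution, on every finite MDP. For Lipschitz functions the optimal $T$-stage average converges at rate $T^{-1/2}$, and this exponent is sharp. If the function is also convex, as the variance-penalized mean is, the rate is $1/T$.

The closest existence results belong to mean-field control. Bäuerle [1] and Bayraktar and Kara [2] allow transitions that depend on the distribution, which we do not, but they need additional structural or ergodicity assumptions. Renault's theorem on nonexpansive dynamic programming [13] applies to our problem and gives the limiting value and $\varepsilon$-optimal policies. It gives no exactly optimal policy, rate or algorithm. Indeed it also applies to unobservable MDPs, whose long-run value no algorithm can approximate [10].

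In §4 we approximate the value in polynomial space, and in §5 we prove the hardness results stated in the abstract. Doyen, Massart and Shirmohammadi [6] showed that several qualitative questions about concentrating the distribution of an MDP are PSPACE-complete. Our reduction has to withstand a controller who misbehaves on a constant fraction of the runs and of the stages. It encodes the order of quantifiers by separated time scales, and it uses the sum-check idea of [9] to let a single reward bit test the consistency of many variables at once.

In §6 we carry the complexity results over to the discounted problem of [7], with the discount factor as part of the input. We also treat decentralized average reward control of independent MDPs, which Petrik and Zilberstein [12] studied within the class of stationary policies.

## 2. Flows and the tracking of distributions

An MDP $\Gamma$ has states $E=\{1,\dots,N\}$, finite action sets $A(i)$, rewards $r_{ia}$, transition probabilities $p_{iaj}$ and an initial distribution $\beta$. Policies may be randomized and history dependent.

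Let $S$ be the set of state-action pairs and $\Delta$ the set of distributions on $S$. Let $x_t(\pi)\in\Delta$ be the law of the pair $(X_t,Y_t)$ at time $t\ge1$. All norms are $\ell_1$ norms. For $f:\Delta\to\mathbb R$ put

$$F_T(\pi)=\sum_{t=1}^T f(x_t(\pi)),\qquad v_T=\sup_\pi F_T(\pi).$$

We wish to maximize $\liminf F_T(\pi)/T$. The *stagewise variance-penalized problem* with weight $\lambda\ge 0$ is the case

$$f(x)=\sum r_{ia}x_{ia}-\lambda\sum r_{ia}^2x_{ia}+\lambda\Big(\sum r_{ia}x_{ia}\Big)^2. \tag{2.1}$$

This function is convex and Lipschitz.

Stationary policies are inadequate even when all of them are unichain and aperiodic. In the following example each entry shows a reward and a transition vector.

| $i=1$ | $i=2$ | $i=3$ |
|---|---|---|
| $(0)\to(\frac12,\frac12,0)$ | $(1)\to(1,0,0)$ | $(0)\to(1,0,0)$ |
| $(1)\to(\frac12,0,\frac12)$ | | |

Under a stationary policy $E_\pi R_t$ converges to a point of $[\frac13,\frac23]$, so the limiting variance is at least $\frac29$. Now start in state 1, and use there the first action at odd times and the second at even times. The rewards are $0,1,0,1,\dots$ with certainty.

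Write $(Ux)_i=\sum_a x_{ia}$ and $(Px)_j=\sum_{i,a}x_{ia}p_{iaj}$. The *defects* of a sequence $(x_t)$ in $\Delta$ are

$$d_t=\|Ux_{t+1}-Px_t\|.$$

The sequence is a *flow* if all its defects vanish. The marginals of a policy form a flow with $Ux_1=\beta$. Conversely, such a flow is produced by the Markov policy that uses $a$ in state $i$ at time $t$ with probability $x_t(i,a)/(Ux_t)_i$ (see [5]). We may therefore use auxiliary randomness when constructing policies, provided that the marginals form a flow.

We use the standard decomposition of a multichain MDP (compare [14]), refined by period. Call $(i,a)$ *inner* if $x_{ia}>0$ for some $x\ge0$ with $Ux=Px$. Let $S_0$ be the set of inner pairs and $E_0$ the set of their states. By adding solutions we get one whose support is exactly $S_0$. Hence inner pairs lead into $E_0$.

Let $Q$ be the Markov chain on $E_0$ that chooses uniformly among the inner actions. It has the same transition graph as a chain with a strictly positive invariant vector, so all its states are recurrent. We call the cyclic subclasses of its recurrent classes *cells*. An inner action moves the process from a cell $c$ to the next cell $\sigma c$. The order $D$ of the permutation $\sigma$ is at most $2^N$.

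The *label* at time $t$ of a state in cell $c$ is $\sigma^{-(t-1)}c$. Inner actions preserve the label.

A constant will be called *exponentially bounded* if, for rational data, it is at most $2^{\mathrm{poly}}$, with a polynomial in the binary size of $\Gamma$.

LEMMA 2.1. *There are exponentially bounded constants $B$ and $1/\delta$ with the following properties.*

(i) *For every policy, the numbers $e_t=P_\pi((X_t,Y_t)\notin S_0)$ satisfy $\sum_t e_t\le B$.*

(ii) *If $n\ge N^3$, $i\in c$ and $j\in\sigma^nc$, then $(Q^n)_{ij}\ge\delta$.*

PROOF. The maximum of $\sum_{S\setminus S_0}x_{ia}$ subject to $Ux=Px$, $x\ge0$ is zero. By duality there is a vector $y$ such that $y_i-\sum_jp_{iaj}y_j$ is nonnegative on $S_0$ and at least 1 elsewhere. For rational data $y$ can be taken of polynomial size. Multiplying by $x_t(i,a)$ and summing gives (i), with $B=\max y-\min y$.

In a class of period $d$, the restriction of $Q^d$ to a cell is primitive. By Wielandt's bound, its powers from the $N^2$th onward are positive. So the entries in (ii) are positive for $n=N^3$. Let $\delta$ be the least of them. It is at least the $N^3$th power of the least positive entry of $Q$. For larger $n$, condition on the state $N^3$ steps before the end. ■

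By (i), almost every run eventually uses only inner pairs, so its label is eventually constant. Let $m(\pi)$ be the law of this final label, and let $\mathcal M$ be the set of all $m(\pi)$.

*The set $\mathcal M$ is a polytope.* To see this, adjoin $t\bmod D$ to the state. Then $m(\pi)$ is the image, under a fixed linear map, of any limit point of the average state-action frequencies of $\pi$. These limit points, taken over all policies, form a polytope ([8]; see [7, Theorem 2.1]).

Say that a sequence $(x_t)$, indexed by an interval of times, has *type* $m$ if each $x_t$ is supported on $S_0$ and gives mass $m(c)$ to the pairs with label $c$ at time $t$. The next lemma shows that a policy can follow any such sequence, with an error controlled by its defects.

LEMMA 2.2. *There is an exponentially bounded $K$ with the following property. If $(x_t)_{t\ge1}$ has type $m\in\mathcal M$, then some Markov policy $\pi$ satisfies*

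$$\sum_{t\le T}\|x_t(\pi)-x_t\|\le K\Big(1+\sum_{t<T}d_t\Big)\qquad\text{for all }T.$$

PROOF. We first reach the label law $m$ quickly, and then couple with the given sequence.

*Step 1.* Let $m=m(\pi_0)$. The *record* of a run begins with $X_1$. For each use of a non-inner pair it lists the pair, the time modulo $D$, and the next state. It closes with the word "end". The final label is a function of the record.

We build a run, the *follower*, whose record has the same law as under $\pi_0$. Given its record so far, it draws the next pair and residue, or "end", from their conditional law under $\pi_0$.

If the follower is outside $E_0$, the drawn pair and residue belong to its present state and time, and it uses the pair at once. If it is in $E_0$ and draws a pair, then the state of that pair has, at the drawn residue, the follower's present label. This is because $\pi_0$ uses only inner actions between two entries of the record. The follower then moves by $Q$ until it is in that state at a time with that residue, and uses the drawn action. By Lemma 2.1(ii) the expected wait is at most $(N^3+D)/\delta$.

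In both runs the next state is drawn from $p_{ia\cdot}$, so the records have the same law. Let $\tau$ be the time at which "end" is drawn. The label at time $\tau$ has law $m$, and

$$E\tau\le 1+B\big(1+(N^3+D)/\delta\big).$$

*Step 2.* Construct a Markov chain on $S_0$, the *leader*, with marginals $x_t$. After time $t$ it draws a provisional next state from $p$. It may then jump to another state of the same cell, so that its state has law $Ux_{t+1}$, and it chooses its action according to $x_{t+1}$. The laws $Px_t$ and $Ux_{t+1}$ give equal mass to each cell, so a jump is needed only with probability $d_t/2$.

The leader's label is constant and has law $m$. Couple the leader with Step 1 so that the two labels agree and the two constructions are independent given the label.

From time $\tau$ on the follower behaves as follows. When its state differs from the leader's, it moves by $Q$ with independent randomness. When the states coincide, it takes the leader's action and moves to the leader's provisional next state. On each of the events $\{\tau>t\}$ and $\{\tau\le t\}$, its next state has law $p_{ia\cdot}$ given its pair $(i,a)$ at time $t$. Hence its marginals form a flow from $\beta$.

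After $\tau$ the two runs are always in the same cell. A separation begins either at $\tau$ or at a jump. By Lemma 2.1(ii), given the leader's whole path, it has expected length at most $N^3/\delta$. So the expected number of times $t\le T$ at which the two pairs differ is at most

$$E\tau+\frac{N^3}{\delta}\Big(1+\frac12\sum_{t<T}d_t\Big).$$

Twice this number bounds the sum in the lemma. ■

Conversely, a policy stays close to a flow of constant type on any interval in which it rarely leaves $S_0$.

LEMMA 2.3. *For every policy $\pi$ and time $s$ there is a flow $(x'_t)_{t\ge s}$ of some type $m_s\in\mathcal M$ such that $\|x'_t-x_t(\pi)\|\le2(e_s+\dots+e_t)$.*

PROOF. Consider the policy that follows $\pi$ before time $s$ and afterwards uses an inner action whenever one exists. Let $m_s$ be its final label law. Then $m_s(c)$ is at least the probability, under $\pi$, that $(X_s,Y_s)$ is inner with label $c$.

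Define a second run from time $s$. If $(X_s,Y_s)$ is inner, it copies the run of $\pi$ until that run first chooses a non-inner pair, and from then on it moves by $Q$. Otherwise it starts in a state of $E_0$ drawn so as to make its overall label law equal to $m_s$, and moves by $Q$. Its marginals form a flow of type $m_s$. The two runs differ at time $t$ with probability at most $e_s+\dots+e_t$. ■

## 3. Existence of optimal policies

THEOREM 3.1. *Let $\Gamma$ be any finite MDP and let $f$ be continuous.*

(i) *The limit $g=\lim v_T/T$ exists, and some Markov policy $\pi^*$ satisfies $F_T(\pi^*)/T\to g$.*

(ii) *If $f$ is $L$-Lipschitz, then $\pi^*$ can be chosen so that, for all $T$,*

$$Tg-CL\le F_T(\pi^*)\le v_T\le Tg+CL\sqrt T. \tag{3.1}$$

*The constant $C$ is exponentially bounded and does not depend on $f$.*

Thus no policy does better than $\pi^*$, even when judged by its upper limit.

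PROOF. Suppose first that $f$ is $L$-Lipschitz, so that its values differ by at most $2L$. Throughout the proof $n$ is a multiple of $D$. Let $W_n$ be the maximum of $\sum_{t\le n}f(x_t)$ over all flows on $[1,n]$ with type in $\mathcal M$. It is attained, by compactness.

Cut $[1,T]$ into intervals of length $n$ and a remainder. Apply Lemma 2.3 on each full interval, and use Lemma 2.1(i). This gives

$$v_T\le TW_n/n+2Ln(B+1). \tag{3.2}$$

Next repeat an optimal flow for $W_n$ periodically. The resulting sequence has constant type, and total defect at most 2 per period. Lemma 2.2 gives $\liminf v_T/T\ge(W_n-2LK)/n$. As $n$ is arbitrary, this and (3.2) show that $g$ exists and that

$$ng\le W_n\le ng+2LK. \tag{3.3}$$

Taking $n=D\lceil\sqrt T\rceil$ in (3.2) proves the last inequality of (3.1).

For the first inequality, take an optimal flow for $W_n$, and let $T<n$ be a multiple of $D$. Its last $n-T$ terms earn at most $W_{n-T}$. By (3.3) its first $T$ terms therefore earn at least $Tg-2LK$.

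Let $n\to\infty$ and pass to a diagonal subsequence. Since $\mathcal M$ is closed, we obtain an infinite flow with type in $\mathcal M$ that satisfies this bound for every multiple $T$ of $D$. Tracking it by Lemma 2.2 loses at most $LK$. Other values of $T$ lose at most a further $2LD$. This proves (ii).

Now let $f$ be merely continuous. Uniform approximation by Lipschitz functions shows that $g$ exists and that $W_n\ge ng$. Take an optimal flow of length $k!D$, with type $m^k$, and let $m^*\in\mathcal M$ be a limit point of the $m^k$.

Fix $n$. For large $k$ this flow splits into pieces of length $n$, each of type $m^k$, and one of the pieces earns at least $ng$. In the limit we obtain a flow of length $n$ and type $m^*$ that earns at least $ng$.

Concatenate these flows for $n=D,2D,3D,\dots$. Up to time $T$ there are $O(\sqrt T)$ junctions, and the unfinished piece has length $O(\sqrt T)$. Lemma 2.2 gives a policy that tracks the concatenation with total error $O(\sqrt T)$. By uniform continuity of $f$, it earns at least $Tg-o(T)$. ■

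THEOREM 3.2. *If $f$ is convex and Lipschitz, in particular if $f$ is given by (2.1), then $v_T=Tg+O(1)$. Moreover, some nonrandomized Markov policy $\pi^*$ satisfies $\sup_T\,[v_T-F_T(\pi^*)]<\infty$.*

PROOF. The constants $C_1,C_2$ below depend only on $\Gamma$ and $f$. We first claim that every sequence $(x_t)$ of type $m\in\mathcal M$ on a finite interval $I$ satisfies

$$\sum_{t\in I}(f(x_t)-g)\le C_1\Big(1+\sum_{t,\,t+1\in I}d_t\Big). \tag{3.4}$$

Extend the sequence by fewer than $2D$ terms of the same type, so that it starts at a time congruent to 1 modulo $D$ and has length divisible by $D$. Repeat it periodically. The added defect is at most $4D$ per period. The policy of Lemma 2.2 has long-run average at most $g$, and (3.4) follows.

Now fix a policy $\pi$. We shall approximate its flow by a slowly changing mixture of sequences of constant type. Lemma 2.3, with $s=t$, gives a distribution $\tilde x_t$ on $S_0$ with label law $m_t\in\mathcal M$ and $\|\tilde x_t-x_t(\pi)\|\le2e_t$. Hence

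$$\|m_{t+1}-m_t\|\le\|U\tilde x_{t+1}-P\tilde x_t\|\le2(e_t+e_{t+1}). \tag{3.5}$$

Write $\tilde x_t=\sum_cm_t(c)z^c_t$, where $z_t^c$ is a distribution on the inner pairs with label $c$ at time $t$. It is arbitrary if $m_t(c)=0$.

Triangulate the polytope $\mathcal M$, with vertices $m^1,\dots,m^J$. Let $a^j_t$ be the barycentric coordinates of $m_t$. They are Lipschitz functions of $m_t$. So by (3.5), $\sum_t|a^j_{t+1}-a^j_t|$ is bounded independently of $\pi$.

The sequence $x^j_t=\sum_cm^j(c)z^c_t$ has type $m^j$, and $\tilde x_t=\sum_ja^j_tx^j_t$. Its defects $d^j_t$ satisfy

$$\sum_ja^j_td^j_t=\sum_cm_t(c)\|Uz^c_{t+1}-Pz^c_t\|\le\|U\tilde x_{t+1}-P\tilde x_t\|+\|m_{t+1}-m_t\|.$$

The sum of the right side over $t$ is at most $8B$.

Fix a finite interval $I$. For $0<\theta<1$, apply (3.4) to $x^j$ on each maximal subinterval of $\{t\in I:a^j_t>\theta\}$, and integrate over $\theta$. The number of these subintervals has integral at most $1+\sum_t|a^j_{t+1}-a^j_t|$. Therefore

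$$\sum_{t\in I}a^j_t\big(f(x^j_t)-g\big)\le C_1\Big(1+\sum_t|a^j_{t+1}-a^j_t|+\sum_ta^j_td^j_t\Big).$$

By convexity, $f(x_t(\pi))\le\sum_ja^j_tf(x^j_t)+2Le_t$. Summing over $j$ gives

$$\sum_{t\in I}\big(f(x_t(\pi))-g\big)\le C_2\qquad\text{for every }\pi\text{ and every }I. \tag{3.6}$$

With (3.1), this proves $v_T=Tg+O(1)$.

It remains to remove the randomization. Take the Markov policy of Theorem 3.1(ii), and draw its action for every time and state in advance, independently. This gives a random nonrandomized Markov policy $\omega$, and the mean of $x_t(\omega)$ is the marginal of the original policy.

Put $\rho_T=Tg-F_T(\omega)$. Jensen's inequality and (3.1) give $E\rho_T\le CL$. By (3.6), $\rho_{T'}\ge\rho_T-C_2$ whenever $T'\ge T\ge0$. Fatou's lemma yields an $\omega$ with $\liminf\rho_T<\infty$. For this $\omega$ we have $\sup\rho_T\le\liminf\rho_T+C_2<\infty$. ■

REMARK 3.1. Without convexity the order $\sqrt T$ in (3.1) cannot be improved. Given any $\varepsilon_T\to0$, we construct a Lipschitz $f$ with $v_T-Tg\ge\varepsilon_T\sqrt T$ for infinitely many $T$.

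Take four states and $\beta=(\frac12,0,\frac12,0)$. In state 1 one may stay or move to the absorbing state 2. In states 3 and 4 the action names the next state, 3 or 4. Associate with $x\in\Delta$ the triple $y=(s,u,u')=((Ux)_2,(Ux)_4,(Px)_4)$.

For $k\ge1$ let $I_k=[2^{-k-1},2^{-k}]$, and let $n_k$ be a multiple of $2^{k+1}$. Let $\chi$ interpolate the values $\chi(i)=(-1)^i$ linearly. Put

$$\varphi_s(u)=\sum_k\chi(n_ks)\,\big|[0,u]\cap I_k\big|,\qquad\psi(y)=\varphi_s(u')-\varphi_s(u).$$

Let $Z$ be the set of triples with $u,u'\in I_k$ and $|u-u'|=1/n_k$ for some $k$. If $y_0\in Z$, then $|\psi(y)-\psi(y_0)|\le2\|y-y_0\|$ for every $y$, as one sees by changing $s$ first. Hence

$$f(x)=\sup_{y_0\in Z}\big[\psi(y_0)-2\|y-y_0\|\big]$$

is Lipschitz, is at most $\psi$, and equals $\psi$ on $Z$. Along a flow supported on $S_0$, the mass $s$ is constant and $\psi$ telescopes. So $g\le0$ by (3.3).

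Use one stage to bring $u$ to the left end of $I_k$. Then, for $i=0,\dots,n_k/2-1$, hold $s=i/n_k$ while $u$ crosses $I_k$ in steps of $1/n_k$, upward for even $i$ and downward for odd $i$. This takes $T=1+|I_k|n_k^2/2$ stages and earns $\sqrt{|I_k|(T-1)/2}-O(1)$. It suffices to let $n_k$ grow fast enough.

## 4. Approximating the value

THEOREM 4.1. *Let $\Gamma$ have rational data, and let $f$ be a quadratic polynomial with rational coefficients. Then $g$ can be computed within $2^{-b}$ in space polynomial in $b$ and the size of the data.*

PROOF. By (3.1) there is a horizon $T$, with polynomially many digits, such that $|v_T/T-g|\le2^{-b-2}$. Choose $\eta>0$, of polynomial size, with $2L\eta T\le2^{-b-2}$. Choose a dyadic grid in $\Delta$, whose points have polynomial size, that comes within $\eta$ of every point.

Call a sequence $x_1,\dots,x_T$ of grid points admissible if $\|Ux_1-\beta\|$ and all its defects are at most $2\eta$. Rounding a flow from $\beta$ gives an admissible sequence. Conversely, let $\pi$ use the conditional action probabilities of an admissible sequence. Stochastic matrices do not increase distances, so $\|x_t(\pi)-x_t\|\le2\eta t$. The best average of $f$ over admissible sequences is therefore within $2L\eta T$ of $v_T/T$.

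A nondeterministic machine can test whether this best average exceeds a given number. It guesses the sequence term by term, and stores only two terms, a counter and the running sum. Savitch's theorem and bisection complete the proof. ■

## 5. Hardness of approximation

For the long-run variance of [7], an error of $\varepsilon$ can be achieved by solving ordinary MDPs on a grid of trial means (compare [3], [15]). With rewards in $[0,1]$ and fixed $\lambda$, this takes time polynomial in $1/\varepsilon$ and the size of the data. The stagewise variance behaves very differently. Let

$$V^*=\lim_{T\to\infty}\ \min_\pi\frac1T\sum_{t\le T}V_\pi(R_t),$$

which exists by Theorem 3.1.

Call $\Gamma$ *balanced* if its rewards lie in $\{0,1\}$ and $E_\pi(R_{2t-1}+R_{2t})=1$ for all $\pi$ and $t$. In that case the criterion (2.1) has value $g=\frac12-\lambda V^*$.

THEOREM 5.1. *The following hold for balanced MDPs with rational data.*

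(i) *Computing $V^*$ within $1/N$ is PSPACE-hard under polynomial-time reductions. So is computing $g$ within $1/N$, for each fixed $\lambda>0$.*

(ii) *There is an absolute constant $c_0>0$ such that, for every fixed $\varepsilon\in(0,c_0)$, distinguishing $V^*\le\varepsilon$ from $V^*\ge c_0$ is PSPACE-hard under reductions that take time $n^{O(\log\log n)}$ on inputs of length $n$.*

In particular, no quasi-polynomial algorithm computes $g$ within $\lambda c_0/3$ unless all of PSPACE can be solved in quasi-polynomial time.

We reduce from the following problem. A *stochastic constraint system* has Boolean variables $z_1,\dots,z_n$, each marked as a *choice* or a *coin*, and a list of Boolean constraints on $k$ variables each. Let $u_n(z)$ be the fraction of constraints that $z$ satisfies. Obtain $u_{j-1}(z_1,\dots,z_{j-1})$ from $u_j$ by maximizing over $z_j$ if it is a choice, and by averaging over $z_j$ if it is a coin.

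THEOREM 5.2 (Condon, Feigenbaum, Lund and Shor [4]). *There are constants $k$ and $\gamma\in(0,1)$ such that distinguishing $u_0=1$ from $u_0\le1-\gamma$ is PSPACE-hard.*

This is their characterization of PSPACE by debates against a random player, in which the verifier uses logarithmically many random bits and reads a constant number of bits. The variables are the bits of the debate, and there is one constraint for each random string of the verifier. We may assume that every variable occurs in a constraint and that $n$ is large.

**The construction.** Each run of the MDP will hold the variables of one random constraint. A small variance will force different runs to agree on the values of the variables.

Let $\nu=\lceil\log_2n\rceil$, and let $j_1,\dots,j_\nu$ be the binary digits of $j-1$. Let $\mathbb F$ be a field with $q$ elements, where $q$ is a power of 2. Identify $\mathbb F$ with a space of bit vectors, with inner product $\langle\cdot,\cdot\rangle$ modulo 2. Put $H=n^4$, and let $G$ be the least even integer with $G\ge8nH/\gamma$. Put

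$$\ell_j=G^{2(n-j+1)},\qquad\rho_j=H/\ell_j,\qquad\kappa=\tfrac12(1-1/q)^\nu.$$

A state has four parts.

(a) A *constraint*. It is drawn uniformly by $\beta$ and never changes.

(b) A *clock* $(\xi_1,\dots,\xi_\nu,w,w_0)\in\mathbb F^{\nu+1}\times\{0,1\}$. It starts at its first value and runs cyclically in lexicographic order, with $w_0$ changing fastest. One cycle is a *round*.

(c) One *register* for each of the $k$ variables of the constraint. It holds a bit $z$, a level $h\in\{0,\dots,H+1\}$, and slopes $b_1,\dots,b_\nu\in\mathbb F$. All are initially zero.

(d) A *selector* in $\{1,\dots,k\}$ and a *noise bit*. Both are drawn afresh at every stage, uniformly and independently of the past and of the rest of the state.

An action specifies the changes to the registers for the next stage. A register for the variable $j$ obeys three rules.

1. The slope $b_l$ may be changed, to any value, only when a new round begins or $(\xi_1,\dots,\xi_{l-1})$ changes.
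2. Before each new round the controller requests a bit. With probability $\rho_j$, independently of everything else, the register *ticks*, and $z$ becomes the requested bit. Otherwise $z$ stays as it is.
3. If $j$ is a coin, a tick raises $h$ by one if the requested bit is 1, and lowers it by one otherwise. A request is allowed only if a tick would keep $h$ in its range. The level changes in no other way.

The *output* of the register is the bit

$$\Big\langle w,\ z+\sum_{l=1}^\nu b_l\,(\xi_l-j_l)\Big\rangle+w_0\pmod2. \tag{5.1}$$

If the $k$ bits $z$ satisfy the constraint, the reward is the output of the selected register. Otherwise it is the noise bit.

Two consecutive stages whose clocks differ only in $w_0$ have the same registers and complementary outputs. So the MDP is balanced. Its size, and the time needed to write it down, are polynomial in $q^\nu$ and the size of the constraint system. Also $N\ge H$.

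LEMMA 5.1. *Suppose that two registers for the same variable, in any two runs, hold different bits during a round. Then their outputs differ on at least a fraction $\kappa$ of the stages of that round.*

PROOF. By rule 1, in each run the slope $b_l$ is, during this round, a function of $\xi_1,\dots,\xi_{l-1}$. Let $\zeta_l$ be the difference between the two values of $z+\sum_{i\le l}b_i(\xi_i-j_i)$. Then $\zeta_0\ne0$.

Fix $\xi_1,\dots,\xi_{l-1}$ with $\zeta_{l-1}\neq0$. Then $\zeta_l$ is an affine function of $\xi_l$ that is nonzero at $j_l$, so it has at most one zero. Hence $\zeta_\nu\ne0$ for at least a fraction $(1-1/q)^\nu$ of the vectors $\xi$. For each such $\xi$, the outputs differ for half of the values of $w$. ■

LEMMA 5.2. *If $u_0=1$, then $V^*\le3k/\sqrt H$.*

PROOF. Define a nominal assignment $z^*(s)$ for the rounds $s=0,1,\dots$. For a coin let $z^*_j(s)=\lfloor s/\ell_j\rfloor\bmod2$. For a choice let $z_j^*(s)$ be the least maximizer of $u_j$, given the earlier variables. Since $u_0=1$, every $z^*(s)$ satisfies all constraints. The variable $z_j^*$ is constant on each successive *epoch* of $\ell_j$ rounds.

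Let $\Lambda_s$ be a multilinear polynomial over $\mathbb F$ with $\Lambda_s(j_1,\dots,j_\nu)=z^*_j(s)$ for all $j$. For a register of the variable $j$, the policy requests $z_j^*(s)$ for round $s$ whenever this is allowed. It uses the slopes

$$b_l=\Lambda_s(\xi_1,\dots,\xi_{l-1},1,j_{l+1},\dots,j_\nu)-\Lambda_s(\xi_1,\dots,\xi_{l-1},0,j_{l+1},\dots,j_\nu).$$

If the register holds the nominal bit, the sum in (5.1) telescopes and the output is $\langle w,\Lambda_s(\xi)\rangle+w_0$. This depends on the time only. Hence $V_\pi(R_t)$ is at most the probability that some register holds a wrong bit.

Consider a coin register in an epoch other than the first. Let $n'$ and $n''$ be its numbers of ticks in the previous epoch and in this one. Each is binomial with mean $H$. The previous epoch leaves the level at distance at least $\min(n',H)$ from the boundary toward which it now moves. So the number of ticks at which the nominal request is forbidden is at most

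$$\big(n''-\min(n',H)\big)^+\le|n'-H|+|n''-H|.$$

This has mean at most $2\sqrt H$. For a choice register there are no such ticks.

The bit can be wrong only before the first tick of the epoch, or from such a tick until the next tick. Each of these stretches has expected length at most $1/\rho_j=\ell_j/H$. The expected fraction of wrong rounds is thus at most $(1+2\sqrt H)/H\le3/\sqrt H$. Now add over the $k$ registers. ■

Divide time into successive *blocks* of $G\ell_1$ rounds.

LEMMA 5.3. *If $u_0\le1-\gamma$, then under every policy the average of $V_\pi(R_t)$ over each block is at least $\gamma\kappa/(20k)$.*

PROOF. Fix a policy and a block. A bar over $P$ or $E$ denotes an additional average over the stages of the block.

Let $y_t\in\{0,1\}$ be a most likely value of $R_t$, and put $\eta=\bar P(R_t\ne y_t)$. The average variance is at least $\eta/2$. Let $\eta_1$ be the $\bar P$-probability that the run violates its constraint. Let $\eta_2$ be the $\bar P$-probability that a uniformly chosen register has an output different from $y_t$. The noise bit is fair, so

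$$\eta_1\le2\eta,\qquad\eta_2\le(\eta-\eta_1/2)+\eta_1\le2\eta. \tag{5.2}$$

We now assemble a full assignment from independent runs. For each variable $j$, take a run and a uniformly chosen register of it, conditioned on that register belonging to $j$. Call it the *reference register* for $j$. Take these $n$ references independently, and let $Z_j(s)$ be the bit of the $j$th in round $s$. The conditioning concerns only the initial constraint, so the ticks keep their law. We estimate $\bar E\,u_n(Z)$ in two ways.

*The references satisfy most constraints.* Take one more independent run, choose one of its registers uniformly, and compare it with the reference for the same variable. Each of the two outputs differs from $y_t$ with $\bar P$-probability $\eta_2$. By Lemma 5.1, the two bits differ with $\bar P$-probability at most $2\eta_2/\kappa$.

The constraint of the additional run is uniform and independent of $Z$. If $Z$ violates it, then either the run violates it too, or one of its $k$ bits differs from the reference. By (5.2),

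$$1-\bar E\,u_n(Z)\le\eta_1+2k\eta_2/\kappa\le5k\eta/\kappa. \tag{5.3}$$

*The references cannot do much better than $u_0$.* If $j$ is a choice, then $u_j\le u_{j-1}$. If $j$ is a coin, then

$$u_j-u_{j-1}=\phi(z_1,\dots,z_{j-1})\,(2z_j-1)$$

for a function $\phi$ with $|\phi|\le\frac12$.

For the reference register of this coin, put $\psi(s)=h(s)-(2Z_j(s)-1)$, which lies in $[-1,H+2]$. If the register ticks on entering round $s+1$, then $\psi(s+1)=h(s)$. Otherwise $\psi$ is unchanged. Hence

$$E[\psi(s+1)-\psi(s)]=\rho_jE[2Z_j(s)-1].$$

Cut the block into windows of $G\ell_j$ rounds. Over any one window, the average of $E[2Z_j(s)-1]$ has absolute value at most $(H+3)/(HG)\le4/G$.

The probability that a reference with index less than $j$ ticks in the window is at most $G\ell_j\sum_{i<j}\rho_i\le2H/G$. So, with an error of at most $2H/G$, we may replace $\phi(Z_1,\dots,Z_{j-1})$ throughout the window by its value in the first round. That value is independent of the process $Z_j$. It follows that

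$$\bar E[u_j-u_{j-1}]\le2H/G+2/G\le4H/G.$$

Adding over $j$ gives

$$\bar E\,u_n(Z)\le u_0+4nH/G\le1-\gamma/2. \tag{5.4}$$

By (5.3) and (5.4), $\eta\ge\gamma\kappa/(10k)$. ■

PROOF OF THEOREM 5.1. For (i) take $q=2$. The construction has polynomial size, and $\kappa\ge1/(4n)$. In the two cases of Theorem 5.2, Lemmas 5.2 and 5.3 give $V^*\le3k/n^2$ and $V^*\ge\gamma/(80kn)$ respectively. Since $N\ge n^4$, an approximation of $V^*$ or $g$ within $1/N$ separates these cases for large $n$.

For (ii) take $2\nu\le q<4\nu$. Then $q^\nu=n^{O(\log\log n)}$ and $\kappa\ge\frac14$. The two cases now give $V^*\le3k/n^2$ and $V^*\ge c_0=\gamma/(80k)$. ■

REMARK 5.1. We do not know whether part (ii) holds under polynomial-time reductions. Nor do we know whether $c_0$ can be taken arbitrarily close to $\frac14$, the largest possible variance.

## 6. The discounted problem and the product MDP

For $0<\alpha<1$ let

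$$g_\alpha=\max_\pi\ (1-\alpha)\sum_{t\ge1}\alpha^{t-1}\big[E_\pi R_t-\lambda V_\pi(R_t)\big].$$

Apart from the factor $1-\alpha$, this is problem (5.1) of [7].

COROLLARY 6.1. (i) *For every finite MDP, $g_\alpha=g+O(1-\alpha)$. One nonrandomized Markov policy comes within $O(1-\alpha)$ of $g_\alpha$ for all $\alpha$.*

(ii) *For rational data, with $\alpha$ given in binary as part of the input, $g_\alpha$ can be computed within $2^{-b}$ in space polynomial in $b$ and the input size. For fixed $\lambda>0$, computing it within $1/(2N)$ or within $\lambda c_0/4$ is PSPACE-hard, in the sense of Theorem 5.1(i) or (ii) respectively.*

PROOF. The objective equals $(1-\alpha)^2\sum_T\alpha^{T-1}F_T(\pi)$. So (i) follows from Theorem 3.2.

The same identity, (3.1) and the Cauchy–Schwarz inequality give $|g_\alpha-g|\le CL\sqrt{1-\alpha}$. Since $C$ is exponentially bounded, a discount factor with polynomially many digits makes this error as small as needed. The hardness statements follow.

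For the algorithm, truncate the series at an exponentially bounded horizon. Then repeat the proof of Theorem 4.1, keeping the weight $\alpha^{t-1}$ rounded to polynomially many digits. ■

Finally, consider finitely many finite MDPs that evolve independently. Each has its own controller, who sees only its own history and randomizes independently. The common reward at each stage is an arbitrary function of all the current state-action pairs.

COROLLARY 6.2. *In such a product, the long-run average expected reward is maximized by a family of Markov policies, whatever the chain structures. For two factors with rational data, the optimal value can be approximated in polynomial space, and it is at least as hard to approximate as $V^*$.*

PROOF. Form the disjoint union of the factors, and start in each with equal probability. Flows of the union from this initial law correspond to families of flows of the factors. The expected common reward is a multilinear function of the factors' marginals. So Theorem 3.1 applies, and for two factors so does Theorem 4.1.

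For hardness we use the device of [7, §5]. Take two copies of $\Gamma$, with common reward $-\frac12(R_t-R'_t)^2$. Under policies $\pi$ and $\pi'$ its mean is

$$-\tfrac12\big[V_\pi(R_t)+V_{\pi'}(R_t)+(E_\pi R_t-E_{\pi'}R_t)^2\big].$$

The long-run average of this quantity is at most $-V^*$. Equality holds when both controllers use the same variance-minimizing policy. ■
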